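# Packing Programs and the Relationship between the Size and the Gap of their Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider linear and semidefinite relaxations of size $2^r$ for the packing problem of a hypergraph with $n$ vertices and $m$ edges. A relaxation may depend on the hypergraph and use auxiliary variables, but it must serve all nonnegative weights. For $16\log(mn)\le r\le\min(m,n)$, put
$$\Phi=\min\Big\{\sqrt{\tfrac{\min(m,n)}{r}\log\tfrac{2m}{r}},\ \tfrac nr\Big\}.$$
Every such hypergraph has a linear relaxation with integrality gap $O(\Phi)$. For some of them, every semidefinite relaxation has gap at least $\Phi^{1-o(1)}$ as $\Phi\to\infty$. The proof uses a construction of qualitatively independent partitions that stays nearly optimal when the number of parts grows.

## Introduction

The usual way to bound the optimum of an integer program is to optimize over a larger convex set that has a short description. A longer description can give a better bound, and one would like to know the rate of exchange. This article finds that rate for the packing problem, up to a factor that is subpolynomial in the gap.

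Let $A$ be the incidence matrix of a hypergraph $H$ with $n$ vertices and $m$ nonempty edges. Its matching number and fractional matching number are

$$\begin{array}{ll} z=\max\ 1\cdot x \qquad\qquad & q=\max\ 1\cdot x\\ Ax\le 1 & Ax\le 1\\ \textit{integer } x\ge 0 & x\ge 0.\end{array}$$

Aharoni, Erdős and Linial compared the two.

**Theorem 1 [AEL]**: $q^2\le nz$.

Thus $q/z\le\sqrt n$, and projective planes attain this asymptotically. The last problem in [AEL] asks how the approximation improves as cuts are added. For one fixed objective, the single cut $1\cdot x\le z$ closes the gap. We therefore follow the convention that goes back to Yannakakis [Y] and require one relaxation to serve all objectives.

A *relaxation of size $R$* for $H$ is a set
$$K=\{\pi(y): y\in\mathbb R^d,\ S(y)\succeq 0\}\subseteq\mathbb R^m$$
that contains the incidence vector of every matching. Here $d$ is arbitrary, $\pi$ and $S$ are affine, and $S(y)$ is a symmetric $R\times R$ matrix. We call $K$ *linear* if $S$ is diagonal. This describes a linear program with $R$ inequalities and any number of equations and auxiliary variables. In particular, the program for $q$ together with $k$ cuts has size $m+n+k$.

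For $c\in\mathbb R^m_+$, let $z(c)$ be the largest weight of a matching, and let $q_K(c)=\sup_{x\in K}c\cdot x$. The *gap* of $K$ is the supremum of $q_K(c)/z(c)$ over all such $c\ne0$. Define
$$G(n,m,r)=\max_H\ \inf_K\ \operatorname{gap}(K),$$
where $H$ has at most $n$ vertices and at most $m$ edges, and $K$ has size at most $2^r$. We ask:

1) Can a relaxation of polynomial size improve the exponent in $\sqrt n$?

2) Given $n,m,r$, how large is $G$?

3) Do semidefinite constraints give a better exponent than linear ones?

Logarithms are to base 2. In Theorems 2 and 3, $n,m,r$ are integers, at least 2, with
$$16\log(mn)\le r\le\min(m,n),$$
and
$$\ell=\log\frac{2m}{r},\qquad \Phi=\min\Big\{\sqrt{\frac{m\ell}{r}},\ \sqrt{\frac{n\ell}{r}},\ \frac nr\Big\}.$$

**Theorem 2**: Every hypergraph with at most $n$ vertices and $m$ edges has a linear relaxation of size at most $2^r$ and gap $O(\Phi)$.

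Our main result is that this is nearly best possible throughout the range, even for semidefinite relaxations.

**Theorem 3**:

(a) If $\Phi$ exceeds an absolute constant, then
$$G(n,m,r)\ \ge\ \Phi\cdot 2^{-6\sqrt{\log\Phi\,\log\log\Phi}}.$$

(b) If $m/r\ge (n/r)^{11}$, then $G(n,m,r)=\Omega(\sqrt{n/r})$.

(c) For fixed $\varepsilon>0$, if $\ell\ge(n/r)^{1+\varepsilon}$, then $G(n,m,r)=\Theta_\varepsilon(n/r)$.

So, up to a factor $\Phi^{o(1)}$, there are three regimes:
$$G(n,m,r)\approx\begin{cases}\sqrt{m/r} & m\le n,\\ \sqrt{n\ell/r} & m\ge n,\ \ \ell\le n/r,\\ n/r & m\ge n,\ \ \ell\ge n/r.\end{cases}$$
In the worst case, then, the answer to question (3) is no.

For question (1), take $r=\lceil k\log(mn)\rceil$ with $k\ge16$ fixed. The worst-case gap stays $n^{1/2-o(1)}$ for all $n\le m\le 2^{\sqrt n}$. For $m=n^{11}$ it stays $\Omega_k(\sqrt{n/\log n})$, so polynomially many cuts gain at most a factor $O(\sqrt{\log n})$ over the bound $\sqrt n$.

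Matchings of $H$ are the stable sets of its intersection graph. Bazzi, Fiorini, Pokutta and Svensson [BFPS], using a result of Feige and Jozeph, showed that the stable set polytope of every graph on $m$ vertices has a linear relaxation of size $O(m)$ and gap $O(\sqrt m)$. By Theorem 3(a), the exponent $1/2$ is optimal. Indeed, for fixed $0<\varepsilon<1/2$, some graphs require semidefinite size $2^{m^{2\varepsilon-o(1)}}$ for gap $m^{1/2-\varepsilon}$. The lower bound $m^{1-\varepsilon}$ of [BM] concerns a different model, in which the constraints may not depend on the graph.

Theorem 3 rests on two results. The first is responsible for the dependence on $\ell$ and for the third regime. Two partitions of a set are *qualitatively independent* if every part of one meets every part of the other.

**Theorem 4**: Let $h\ge2$ be a power of 2, and let $\mu,p$ be positive integers. There is a set $Y$ with
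$$|Y|\le 16^p\,h\,(\mu+h^{1+2/p})$$
that has $2^\mu$ pairwise qualitatively independent partitions into $h$ parts.

Any such set has at least $h^2$ points, and at least $h\mu/2$ points [PT]. Taking $p=\lceil\sqrt{\log h}\rceil$, the theorem is optimal within a factor $2^{O(\sqrt{\log h})}$ for every $\mu$.

Random partitions, which Nisan [N] used in his communication bound for set packing, need on the order of $h^2\mu$ points or more. Gargano, Körner and Vaccaro [GKV] attained $(1+o(1))h\mu/2$ for fixed $h$ and $\mu\to\infty$; see also [AA]. We need $\mu$ as small as $h$ and smaller. Our construction uses lattice points in convex position, as in Behrend's construction [Be].

The second result is analytic. Let $\Omega$ be a set of size $M\ge2$. A *list system* is an element $s=(s_1,\dots,s_N)$ of $(\Omega^L)^N$. For $x\in\Omega^N$, let $\nu(s,x)$ be the number of indices $u$ for which $x_u$ does not occur in the list $s_u$.

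**Theorem 5**: There is an absolute constant $\lambda_0\ge4$ with the following property. Let $D\ge1$ and $N\ge4D$ be integers, and let $X$ be a random element of $\Omega^N$ in which any $4D$ coordinates are independent and uniform. Put $\Lambda=NM/D$, and suppose that
$$\lambda\ge\lambda_0,\qquad L\ge4\lambda^2\log\Lambda.$$
Let $\mathcal S$ contain all but at most a fraction $(\lambda\Lambda)^{-4D}$ of the list systems. If there are positive semidefinite $R\times R$ matrices $P_s,Q_x$ with
$$\nu(s,x)-1=\operatorname{Tr}(P_sQ_x)\qquad(s\in\mathcal S,\ x\in\operatorname{supp}X),$$
then $RN\ge\lambda^{D/7}$.

Theorem 5 belongs to the line of work on the size of extended formulations that includes [FMPTW], [LRS], [GJW] and [KMR]. Exponential semidefinite lower bounds were recently obtained in [OA], [KL] and [BI]. The closest is [BI], which combines bounded independence with the fact that a positive semidefinite function on the cube is, after noise, close to a positive semidefinite polynomial of low degree. We claim no priority for that strategy.

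We give a full proof because we need a version with large alphabets, with a noise operator that never creates a violated constraint, and with a base $\lambda$ that grows with the list length. The approximation is obtained here one coordinate at a time, from a trace inequality.

**Proof of Theorem 2**: We give one relaxation for each term of $\Phi$. Note that $\Phi\ge1$.

Put $t=\lfloor r/(16\ell)\rfloor$. Since $r\ge16\ell$, we have $t\ge r/(32\ell)$. Hence $em/t\le 32e\ell m/r\le 2^{8\ell}$, and the number of matchings with at most $t$ edges is at most $(em/t)^t\le2^{r/2}$. Their convex hull $P$ has a linear description of size at most $2^{r/2}$, with one multiplier per matching. For a positive integer $g$, the set $gP$ contains every matching with at most $gt$ edges, and $c\cdot x\le g\,z(c)$ on $gP$.

**Step a**: This extends the argument in [BFPS]. As long as possible, remove from $H$ the edges of a matching with more than $\sqrt{mt}$ edges. At most $\sqrt{m/t}$ matchings are removed. Let $K_1$ be the unit cube on the removed edges. Then $K_1+\lceil\sqrt{m/t}\,\rceil P$ is a relaxation with gap at most $2\sqrt{m/t}+1$.

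**Step b**: As in [AEL] and [HKT], split the edges by size. Call an edge small if it has at most $\sqrt{n/t}$ vertices, and let $K_2$ be the set of fractional matchings supported on small edges.

Choose a matching of small edges greedily, in order of decreasing weight. Every small edge meets a chosen edge of at least its own weight. For $x\in K_2$, the edges meeting any one chosen edge have total $x$-value at most $\sqrt{n/t}$. Hence $c\cdot x\le\sqrt{n/t}\,z(c)$ on $K_2$.

A matching has at most $\sqrt{nt}$ edges that are not small. So $K_2+\lceil\sqrt{n/t}\,\rceil P$ is a relaxation with gap at most $2\sqrt{n/t}+1$. In both steps the size is at most $2^{r/2}+2m+n\le2^r$.

**Step c**: We use colour coding [AYZ]. Put $k=\lfloor r/8\rfloor$. A random colouring of the vertices with $k$ colours is injective on a given set of at most $k$ vertices with probability at least $e^{-k}$. So there is a family of at most $e^kk\ln n+1$ colourings such that each of these sets is coloured injectively by one of them.

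Form an acyclic network with a source, a sink, and a node $(\chi,I)$ for each colouring $\chi$ in the family and each $I\subseteq[k]$. It has the following arcs:

- unlabelled arcs from the source to each $(\chi,\emptyset)$, and from each $(\chi,I)$ to the sink;
- an arc labelled $e$ from $(\chi,I)$ to $(\chi,I\cup\chi(e))$, whenever $\chi$ is injective on the edge $e$ and $\chi(e)\cap I=\emptyset$;
- an arc labelled $e$ from the source to the sink, for every edge $e$.

The labels on a source-to-sink path form a matching. Every single edge arises in this way, and so does every matching that covers at most $k$ vertices.

Any matching can be split into at most $g=\lfloor 2n/k\rfloor+1$ matchings of these two kinds. To see this, fill groups one after another; any two consecutive groups then cover more than $k$ vertices together. Map each flow of value $g$ to the vector of its total flows on the labels. The image is a relaxation with gap at most $g=O(n/r)$. Its size is the number of arcs, which is at most $4mn^2(2e)^k\le2^r$. ▪

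**Proof of Theorem 3**: We assume Theorems 4 and 5, which are proved below. All three parts come from one construction. It combines the consistency graph of [FGLSS], partition gadgets as in [N] and [HSS], and random constraints on an expander as in [KMOW].

**Lemma 6**: Let $\alpha\ge2$, $w\ge2\alpha$, $h\ge2$ and $\omega,\mu,D,L,\tau\ge1$ be integers, and let $\lambda\ge\lambda_0$. Suppose that there is a binary linear code of length $w$, dimension $\omega$ and minimum distance at least $2\alpha$. Suppose that $Y$ has $2^\mu$ pairwise qualitatively independent partitions into $h$ parts. Put
$$\beta=\big\lceil 8(w/\alpha)^2(6h)^{1/(\alpha-1)}\big\rceil,\qquad M=2^{\mu\omega},\qquad \Lambda=4\beta hM,$$
and assume that
$$L\ge4\lambda^2\log\Lambda,\qquad \Big(\frac{M}{ehL}\Big)^{\tau}\ge2^{\mu w}\lambda\Lambda.\tag{1}$$
Then there is a hypergraph with
$$n_0=4\beta D(w|Y|+h)\ \text{ vertices and }\ m_0=4\beta Dh\,2^{\mu w}\ \text{ edges}$$
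with the following property. If $\log m_0\le r\le (D\log\lambda)/22$, then every relaxation of size at most $2^r$ has gap at least $h/\tau$.

*Proof.* We may assume that $h\ge\tau$. Put $b=4\beta D$ and $N=bh$, so that $\Lambda=NM/D$.

**Step a** (the constraints): We take $wb$ variables, indexed by $[w]\times[b]$, and $N$ constraints. For each $i\in[w]$, independently choose a uniformly random bijection
$$u\mapsto(v_i(u),j_i(u))$$
from $[N]$ to $[b]\times[h]$. Constraint $u$ has the variable $(i,v_i(u))$ in its $i$-th position.

Fix $t\le4D$ constraints and expose their $wt$ positions in order. Call a position a repeat if its variable has already appeared. Conditionally on the past, this has probability at most $t/b$. So the probability that some $t$ constraints have at least $\alpha t$ repeats is at most
$$\binom Nt\binom{wt}{\alpha t}\Big(\frac tb\Big)^{\alpha t}\le\Big[\frac{eN}{t}\Big(\frac{ewt}{\alpha b}\Big)^{\alpha}\Big]^t.$$
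The bracket increases with $t$. At $t=4D$ it equals $eh(ew/\alpha)^\alpha\beta^{1-\alpha}\le e/6<1/2$. The sum over $t$ is therefore less than 1. Fix bijections for which every $t\le 4D$ constraints have fewer than $\alpha t$ repeats.

Among any such $t$ constraints, fewer than $2\alpha t$ positions share their variable with another position. Hence one of the constraints has fewer than $2\alpha$ shared positions.

Let the variables take values in $\mathbb F_2^\mu$. For an assignment $y$, let $y|u$ be the $w\times\mu$ binary matrix of the values seen by constraint $u$. Let $\Gamma$ be an $\omega\times w$ generator matrix of the code, and put
$$X_u(y)=\Gamma\,(y|u)\in\Omega:=\mathbb F_2^{\omega\times\mu}.$$

For uniform $y$, any $4D$ of the $X_u$ are independent and uniform. The $\mu$ columns are independent, so it suffices to check this for $\mu=1$. A linear dependence among the bits of these $X_u$ would place nonzero codewords on some $t\le4D$ constraints so that they sum to zero. One of these constraints has fewer than $2\alpha$ shared positions, while its codeword has weight at least $2\alpha$. This is impossible.

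**Step b** (the hypergraph): Index the partitions of $Y$ by $a\in\mathbb F_2^\mu$, and write their parts as $Y^a_1,\dots,Y^a_h$. The vertex set consists of $[N]$ and one copy of $Y$ for each variable. For every constraint $u$ and every $w\times\mu$ binary matrix $\sigma$ with rows $\sigma_1,\dots,\sigma_w$, form the edge
$$e(u,\sigma)=\{u\}\ \cup\ \bigcup_{i=1}^w\ \{(i,v_i(u))\}\times Y^{\sigma_i}_{j_i(u)}.$$
This gives $n_0$ vertices and $m_0$ edges.

Edges with the same $u$ meet. If $u\ne u'$ share their $i$-th variable, then $j_i(u)\ne j_i(u')$. So the two corresponding parts are disjoint exactly when the two edges give that variable the same value. It follows that
$$\mathcal M_y=\{e(u,y|u):u\in[N]\}$$
is a matching for each $y$, and that every matching is contained in some $\mathcal M_y$.

**Step c** (the objectives): For a list system $s$, let $c_s$ be the 0–1 vector that selects the edges $e(u,\sigma)$ for which $\Gamma\sigma$ occurs in $s_u$. The weight of $\mathcal M_y$ is $N-\nu(s,X(y))$.

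For fixed $y$ and random $s$, the $N$ edges of $\mathcal M_y$ are selected independently, each with probability at most $L/M$. By (1),
$$\Pr[z(c_s)\ge\tau b]\le2^{\mu wb}\binom{N}{\tau b}\Big(\frac LM\Big)^{\tau b}\le\Big[2^{\mu w}\Big(\frac{ehL}{M}\Big)^\tau\Big]^b\le(\lambda\Lambda)^{-4D}.$$
Let $\mathcal S$ be the set of $s$ with $z(c_s)\le\tau b-1$.

**Step d** (the gap): Let $K$ have size $R\le2^r$, and suppose that $q_K(c_s)\le N-1$ for all $s\in\mathcal S$. We use the standard factorization argument [FMPTW], [GPT].

The affine function $N-1-c_s\cdot\pi(\xi)$ is nonnegative whenever $S(\xi)\succeq0$. It is therefore constant in every direction in which $S$ is constant, so it is an affine function of $S(\xi)$. Restrict to matrices supported on the range of a feasible matrix of maximum rank. All feasible matrices are of this kind, and the restricted system is strictly feasible. Semidefinite duality now gives $P_s\succeq0$ and $a_s\ge0$ with
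$$N-1-c_s\cdot\pi(\xi)=\operatorname{Tr}(P_sS(\xi))+a_s$$
for all feasible $\xi$.

For each $x\in\operatorname{supp}X$, choose $y$ with $X(y)=x$, and a feasible $\xi$ that projects to $\mathcal M_y$. This factors $\nu(s,x)-1$ through positive semidefinite matrices of order $R+1$. Since $N\le m_0\le2^r$, Theorem 5 gives
$$2^{3r}\ge(R+1)N\ge\lambda^{D/7}\ge2^{22r/7},$$
a contradiction. Hence some $s$ has $q_K(c_s)>bh-1$ and $z(c_s)\le\tau b-1$. The gap is at least $h/\tau$. ▪

It remains to choose the parameters. By the Gilbert–Varshamov bound, the code in Lemma 6 exists whenever
$$2^{w-\omega}\ge\Big(\frac{ew}{2\alpha}\Big)^{2\alpha}.\tag{2}$$

**Claim**: There are absolute constants $h_0,C\ge1$ with the following property. Let $h\ge h_0$ be a power of 2, and let $Y$ have $2^\mu$ pairwise qualitatively independent partitions into $h$ parts, where $\mu\ge1$. If
$$\frac nr\ge C\,\frac{|Y|}{\mu}\qquad\text{and}\qquad\frac mr\ge h^{22\mu},\tag{3}$$
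then $G(n,m,r)\ge h/7$.

To prove this, take
$$\alpha=\log h,\quad w=20\alpha,\quad\omega=10\alpha,\quad\lambda=h^\mu,\quad L=h^{3\mu},\quad\tau=7,\quad D=\Big\lceil\frac{22r}{\alpha\mu}\Big\rceil.$$
Condition (2) holds because $10e<32$. We have $\beta\le76800$ and $M=h^{10\mu}$. For large $h$, also $\Lambda\le h^{12\mu}$ and $M/(ehL)\ge h^{5\mu}$. Since $2^{\mu w}\lambda\Lambda\le h^{33\mu}$, condition (1) holds for large $h$.

By (3), $\alpha\mu\le\log m\le r$, so $D\le23r/(\alpha\mu)$. Using $|Y|\ge h$, we get $n_0\le Cr|Y|/\mu\le n$ for a suitable $C$. For large $h$ we also get $m_0\le rh^{22\mu}\le m$. Lemma 6 now proves the Claim.

Since $G\ge1$, we may assume in parts (b) and (c) that $n/r$ is large.

*Part (b).* Take $\mu=1$, and partition $Y=[h]\times[h]$ into rows and into columns. Let $h$ be the largest power of 2 with $Ch^2\le n/r$. Then $h^{22}\le(n/r)^{11}\le m/r$, and the Claim applies.

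*Part (c).* Take $p=\lceil4/\varepsilon\rceil$. Let $h$ be the largest power of 2 with $2C\,16^ph\le n/r$, and put $\mu=\lceil h^{1+2/p}\rceil$. Theorem 4 gives the first condition of (3). The second is equivalent to $22\mu\log h\le\ell-1$. It holds when $n/r$ is large in terms of $\varepsilon$, because $\mu\le2(n/r)^{1+\varepsilon/2}$. The matching upper bound is Theorem 2.

*Part (a).* Put $\varphi=\log\Phi$ and $\eta=\sqrt{\varphi\log\varphi}$. All estimates below are for large $\varphi$.

Suppose first that $\ell\ge50\varphi$. Take $p=\lceil\sqrt\varphi\,\rceil$, let $h$ be the largest power of 2 not exceeding $2^{-6p}\Phi$, and put
$$\mu=\Big\lfloor\frac{\ell-1}{22\varphi}\Big\rfloor\ge\frac{\ell}{50\varphi}.$$
Then $h^{22\mu}\le2^{\ell-1}=m/r$. We also have $h^{2/p}\le4^p$, $\Phi\le n/r$ and $\Phi^2/\ell\le n/r$. Theorem 4 gives
$$\frac{|Y|}{\mu}\le16^p\Big(h+\frac{50\varphi\,4^ph^2}{\ell}\Big)\le\big(2^{-2p}+50\varphi\,2^{-6p}\big)\frac nr.$$
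So (3) holds, and $G\ge h/7\ge2^{-6\eta}\Phi$.

Suppose now that $\ell<50\varphi$. Then $\min(m,n)\ge r\Phi^2/(50\varphi)$. We apply Lemma 6 directly, with a code of rate close to 1. Take
$$\alpha=\Big\lceil\frac{\eta}{\log\varphi}\Big\rceil,\quad w=\lfloor\varphi-2\eta\rfloor,\quad\omega=w-\lceil2\alpha\log w\rceil,\quad h=\Big\lfloor\frac{2^\omega}{w^3}\Big\rfloor,$$
$$\mu=1,\quad Y=[h]\times[h],\quad\lambda=\lambda_0,\quad L=w^2,\quad\tau=5w,\quad D=22r.$$
Condition (2) holds, and $\omega\ge\varphi-5\eta$. Since $\log(6h)/(\alpha-1)\le(1+o(1))\eta$, we have $\beta\le2^{2\eta}$ and $\Lambda\le2^{3w}$. Together with $M/(ehL)\ge2$, this gives (1). Finally,
$$\max(n_0,m_0)\le88r\beta\,4^w\le88r\,2^{-2\eta}\Phi^2\le\min(m,n).$$
Hence $G\ge h/(5w)\ge2^{-6\eta}\Phi$. ▪

**Proof of Theorem 4**: Let $J$ be the group $\mathbb F_2^{\log h}$, and put $k=\lceil h^{1/p}\rceil$. Consider the following points on a paraboloid:
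$$T=\{(v,|v|^2):v\in\{0,\dots,k-1\}^p\}\subset\mathbb Z^{p+1}.$$
There are $k^p\ge h$ of them, so we may fix a surjection $\gamma:T\to J$. Let $I$ be a set of $\mu$ points in the box
$$\{0,\dots,k-1\}^p\times\{0,\dots,\lceil\mu/k^p\rceil-1\}.$$
For each subset $a\subseteq I$, define $f_a:I+T\to J$ by
$$f_a(x)=\sum_{t\in T:\ x-t\in a}\gamma(t).$$
Then $f_a+f_{a'}=f_{a\triangle a'}$.

We claim that $f_a$ is onto $J$ whenever $a\ne\emptyset$. Fix $t=(v,|v|^2)\in T$, and consider the linear function $\psi(x,x_{p+1})=2v\cdot x-x_{p+1}$. At the point $(v',|v'|^2)$ it equals $|v|^2-|v-v'|^2$, so $t$ is its unique maximizer on $T$.

Let $y$ maximize $\psi$ on $a$. If $y+t=y'+t'$ with $y'\in a$ and $t'\in T$, then $\psi(t')\ge\psi(t)$, and so $t'=t$. Therefore $f_a(y+t)=\gamma(t)$. Since $t$ was arbitrary, the claim follows.

Put $Y=(I+T)\times J$. For each $a\subseteq I$, the $h$ sets
$$Y^a_j=\{(x,f_a(x)+j):x\in I+T\},\qquad j\in J,$$
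partition $Y$. If $a\ne a'$ and $j,j'\in J$, then some $x$ has $f_{a\triangle a'}(x)=j+j'$. Thus $Y^a_j$ meets $Y^{a'}_{j'}$. Finally, since $k\le2h^{1/p}$,
$$|I+T|\le(2k)^p\big(\lceil\mu/k^p\rceil+p(k-1)^2\big)\le2^p(\mu+pk^{p+2})\le16^p(\mu+h^{1+2/p}).\quad▪$$

**Proof of Theorem 5**: Expectations are uniform unless $X$ is named. We write $|\cdot|$ for the Frobenius norm, and $\|F\|_k=(\mathbb E|F|^k)^{1/k}$ for a matrix-valued function $F$.

Fix a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{M-1}$ of the functions on $\Omega$. The products $\chi_\gamma(x)=\prod_u\chi_{\gamma_u}(x_u)$ form an orthonormal basis on $\Omega^N$. The *degree* of $\chi_\gamma$ is the number of nonzero $\gamma_u$, and $F^{\le j}$ denotes the orthogonal projection of $F$ to degree at most $j$. For $D\le j\le N$, the number $d_j$ of basis functions of degree at most $j$ satisfies
$$d_j\le(eNM/j)^j\le(e\Lambda)^j.\tag{4}$$
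We have $\sum_{i\ge1}\chi_i(x)^2=M-1$ for every $x\in\Omega$. So the Cauchy–Schwarz inequality gives
$$|f^{\le j}(x)|\le\sqrt{d_j}\,\|f\|_2\qquad(x\in\Omega^N).\tag{5}$$

We also use a theorem of Bourgain ([Bo]; see [O, Section 10.4]). There is an absolute constant $\kappa\ge1$ such that, on every finite product probability space,
$$\|f^{\le D}\|_6\le\kappa^D\|f\|_6.\tag{6}$$
It extends to matrix-valued $f$ with the same constant: apply it to the inner product of $f$ with a standard Gaussian matrix, take sixth powers, and average.

For a function $P$ of one list $(s^1,\dots,s^L)\in\Omega^L$, define
$$\mathcal TP(x)=\frac1L\sum_{i=1}^L\mathbb E[P\mid s^i=x]\qquad(x\in\Omega).$$
This is the average of $P$ over lists in which $x$ has been planted at a random position. On functions of list systems, $\mathcal T$ acts in each of the $N$ coordinates. It is a contraction in $\|\cdot\|_2$, since planting a uniform element leaves a list uniform.

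There are three steps.

a. For one coordinate, we represent $\mathcal TP$ by a Gram matrix in which nonconstant terms are damped.

b. By induction, we show that on $\Omega^N$ the function $\mathcal TP$ is close to a square of low degree.

c. We evaluate this approximation at $X$.

**Step a**: Put $\theta=1/\log(e\Lambda)$. Since $\Lambda\ge8$, we have $0<\theta<1$ and $L\ge2\lambda^2/\theta$. Let
$$v(x)=\big(1,\lambda^{-1/2}\chi_1(x),\dots,\lambda^{-1/2}\chi_{M-1}(x)\big)^T.$$

**Lemma 7**: For every function $P$ from $\Omega^L$ to positive semidefinite matrices of order $k$, there is a positive semidefinite matrix $Z$ of order $kM$ such that
$$(v(x)\otimes I_k)^TZ\,(v(x)\otimes I_k)=\mathcal TP(x)\quad(x\in\Omega),\qquad \operatorname{Tr}Z^{1+\theta}\le\mathbb E\operatorname{Tr}P^{1+\theta}.$$

*Proof.* For a random positive semidefinite matrix $P$, put
$$\operatorname{Ent}(P)=\mathbb E\operatorname{Tr}P^{1+\theta}-\operatorname{Tr}(\mathbb EP)^{1+\theta}.$$
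This functional is convex in $P$, as shown by Chen and Tropp [CT]. We recall the reason. At a positive definite $B$, the second derivative of $\operatorname{Tr}B^{1+\theta}$ in a symmetric direction $C$ is
$$\mathcal H(B,C)=\theta(1+\theta)\int_0^1\big\langle C,\ (t\mathsf L_B+(1-t)\mathsf R_B)^{\theta-1}C\big\rangle\,dt,$$
where $\mathsf L_B,\mathsf R_B$ denote left and right multiplication by $B$. Now $x^{\theta-1}$ is a positive multiple of $\int_0^\infty u^{\theta-1}(u+x)^{-1}du$. Also, $\langle C,\mathsf A^{-1}C\rangle$ is jointly convex in $C$ and the positive definite operator $\mathsf A$. Hence $\mathcal H$ is jointly convex. Taylor's formula gives
$$\operatorname{Ent}(P)=\int_0^1(1-t)\,\mathbb E\,\mathcal H\big(\mathbb EP+t(P-\mathbb EP),\,P-\mathbb EP\big)\,dt,$$
which is convex in $P$. Singular matrices are covered by continuity.

Let $f=\mathcal TP$ and $P_i=\mathbb E[P\mid s^1,\dots,s^i]$. Write $\operatorname{Ent}_i$ for the functional taken over $s^i$ alone. Telescoping, and then using convexity twice, we get
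$$\operatorname{Ent}(P)=\sum_{i=1}^L\mathbb E\operatorname{Ent}_i(P_i)\ge\sum_{i=1}^L\operatorname{Ent}(\mathbb E[P\mid s^i])\ge L\operatorname{Ent}(f).\tag{7}$$

Next, for $a,b\ge0$,
$$\theta b^\theta(\sqrt a-\sqrt b)^2\le a^{1+\theta}-b^{1+\theta}-(1+\theta)b^\theta(a-b).$$
By homogeneity it suffices to take $b=1$. The right side is then at least $\theta(a\ln a-a+1)$, and $a\ln a\ge2a-2\sqrt a$.

Put $B=\mathbb Ef=\mathbb EP$. Apply the scalar inequality to each eigenvalue $a$ of $f(x)$ and each eigenvalue $b$ of $B$. Multiply by the squared inner product of the corresponding unit eigenvectors, sum, and average over $x$. The term linear in $f-B$ vanishes, and we obtain
$$\theta\,\mathbb E\operatorname{Tr}\big[B^\theta(f^{1/2}-B^{1/2})^2\big]\le\operatorname{Ent}(f).\tag{8}$$

Expand $f^{1/2}=\sum_iV_i\chi_i$, where the $V_i$ are symmetric, and put $C=\sum_{i\ge1}V_i^2$. Parseval's identity gives
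$$B=V_0^2+C,\qquad\mathbb E(f^{1/2}-B^{1/2})^2=(V_0-B^{1/2})^2+C\succeq C.$$
Let $\Xi$ be the block column with blocks $V_0,\sqrt\lambda V_1,\dots,\sqrt\lambda V_{M-1}$, and put $Z=\Xi\Xi^T$. Then $(v(x)\otimes I_k)^T\Xi=f(x)^{1/2}$, which gives the required identity.

The nonzero eigenvalues of $Z$ are those of
$$B'=\Xi^T\Xi=B+(\lambda-1)C\preceq\lambda B.$$
We now use, in order, convexity of $\operatorname{Tr}B^{1+\theta}$, operator monotonicity of $x^\theta$, inequality (8), and inequality (7):
$$\begin{aligned}\operatorname{Tr}Z^{1+\theta}-\operatorname{Tr}B^{1+\theta}&\le(1+\theta)(\lambda-1)\operatorname{Tr}(B'^{\,\theta}C)\\&\le2\lambda^2\operatorname{Tr}(B^\theta C)\\&\le\frac{2\lambda^2}{\theta}\operatorname{Ent}(f)\ \le\ \operatorname{Ent}(P).\end{aligned}$$
This proves the lemma. ▪

**Step b**: We first rescale the given factorization, in the spirit of [BDP], so that
$$\operatorname{Tr}P_s\le1,\qquad\operatorname{Tr}Q_x\le RN.\tag{9}$$
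If all $P_s$ vanish, take $Q_x=0$. Otherwise, restrict all matrices to the range of $\sum_sP_s$. Let $\bar P$ be a convex combination of the $P_s$ with maximum determinant. Optimality gives $\operatorname{Tr}(\bar P^{-1}P_s)\le R$ for all $s$. Also $\operatorname{Tr}(\bar PQ_x)\le N$. So replacing $P_s$ by $R^{-1}\bar P^{-1/2}P_s\bar P^{-1/2}$ and $Q_x$ by $R\,\bar P^{1/2}Q_x\bar P^{1/2}$ gives (9). Pad with zeros to return to order $R$.

Set $P(s)=P_s$ for $s\in\mathcal S$ and $P(s)=0$ otherwise, and let $F=\mathcal TP$. Apply Lemma 7 to the first list, for each fixed value of the other lists. The resulting matrix is a function of the other lists. Apply the lemma to this function in the second list, and continue in the same way. By linearity of $\mathcal T$, after $N$ steps we have one positive semidefinite matrix $Z$ of order $RM^N$ with
$$\operatorname{Tr}Z^{1+\theta}\le1,\qquad F(x)=\mathbf v(x)^TZ\,\mathbf v(x),$$
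where $\mathbf v(x)=v(x_N)\otimes\dots\otimes v(x_1)\otimes I_R$.

Put $V(x)=\mathbf v(x)^TZ^{1/2}$. Then $F=VV^T$ and $|V(x)|^2=\operatorname{Tr}F(x)\le1$.

Let $\Pi_j$ be the coordinate projection onto the blocks indexed by basis functions of degree $j$. The part of $V$ of degree exactly $j$ has squared norm $\lambda^{-j}\operatorname{Tr}(\Pi_jZ)$. For $D\le j\le N$, Hölder's inequality and (4) give
$$\operatorname{Tr}(\Pi_jZ)\le(\operatorname{rank}\Pi_j)^{\theta/(1+\theta)}\le\big(R(e\Lambda)^j\big)^\theta\le R\,2^j.$$
Write $U=V^{\le D}$ and $W=V-U$. Summing over $j>D$, and using (6), we get
$$\|W\|_2^2\le\min\{1,\ R(2/\lambda)^D\},\qquad\|W\|_6\le(2\kappa)^D.$$

Now $F-UU^T=VW^T+WV^T-WW^T$, and $\|W\|_4^2\le\|W\|_2^{1/2}\|W\|_6^{3/2}$. Therefore
$$\begin{aligned}\|F-UU^T\|_2&\le2\|W\|_2+\|W\|_4^2\\&\le3R^{1/4}(2/\lambda)^{D/4}(2\kappa)^{3D/2}\ \le\ \delta:=\tfrac12R^{1/4}\lambda^{-D/5},\end{aligned}$$
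provided that the absolute constant $\lambda_0$ is large enough.

**Step c**: The function $UU^T$ has degree at most $2D$. So
$$\Delta:=F^{\le2D}-UU^T=(F-UU^T)^{\le2D}$$
satisfies $\|\Delta\|_2\le\delta$. The function $|\Delta|^2$ has degree at most $4D$, so its mean under $X$ equals its uniform mean. Hence we may fix $x\in\operatorname{supp}X$ with $|\Delta(x)|\le\delta$. Since $UU^T\succeq0$, (9) gives
$$\operatorname{Tr}\big(F^{\le2D}(x)\,Q_x\big)\ge-\delta RN.\tag{10}$$

We now compute the same quantity from the factorization. For this fixed $x$ and every list system $s$,
$$\operatorname{Tr}(P(s)Q_x)=\nu(s,x)-1+\rho(s),$$
where $\rho$ vanishes on $\mathcal S$ and $|\rho|\le N$. Thus $\|\mathcal T\rho\|_2\le N(\lambda\Lambda)^{-2D}$.

The function $\mathcal T\nu(\cdot,x)$ has degree at most 1. It vanishes at $x$, because once $x$ is planted every list contains its coordinate of $x$. By (4) and (5),
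$$\begin{aligned}\operatorname{Tr}\big(F^{\le2D}(x)\,Q_x\big)&=-1+(\mathcal T\rho)^{\le2D}(x)\\&\le-1+N(e\Lambda)^D(\lambda\Lambda)^{-2D}\ \le\ -1+\tfrac12N\lambda^{-D}.\end{aligned}$$
Comparing this with (10), we find
$$1\le\tfrac12R^{5/4}N\lambda^{-D/5}+\tfrac12N\lambda^{-D}\le(RN)^{5/4}\lambda^{-D/5}.$$
Hence $RN\ge\lambda^{4D/25}\ge\lambda^{D/7}$. ▪

**Further directions for research:**

1) Our bounds agree up to a constant factor in the range of Theorem 3(c). In general a subpolynomial factor separates them. What is the exact order of $G$? For large polynomial $m$ and polynomial size, it lies between $\sqrt{n/\log n}$ and $\sqrt n$.

2) The lower bounds apply to cuts in the original variables, but the relaxations of Theorem 2 use auxiliary variables. How much larger can the gap be when auxiliary variables are forbidden?

3) Can the bound in Theorem 4 be replaced by $O(h^2+h\mu)$? Through the Claim, this would reduce the loss in the middle regime to a factor $O(\sqrt{\log\Phi})$ whenever $\ell\ge50\log\Phi$.

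4) How does $G$ change when the right-hand side of $Ax\le1$ is replaced by a larger integer?
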